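# A Global Dynamical Analysis of Maximal Coding Rate Reduction: Gradient Flow Performs Reverse Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

Every local maximizer of the regularized maximal coding rate reduction (MCR²) objective places the classes on orthogonal subspaces. However, the objective does not say which features of the data these subspaces contain, and every allocation of dimensions to classes occurs at some local maximizer. We determine which solution the gradient flow selects when it starts at noisy data from many randomly oriented classes. The flow turns out to be solvable: it soft-thresholds the spectrum of each class at a rising level and whitens the result. We prove this in spectral norm and then control the limit at infinite time. Barring ties at the threshold, and up to a vanishing fraction of the dimensions, the limit retains exactly the principal components above the final level. For balanced classes this is reverse water-filling, and the learned representation asymptotically minimizes linear reconstruction error among all local maximizers. For imbalanced classes, larger classes face higher levels. In particular, the flow can erase majority classes completely from a Gaussian initialization.

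## 1 Introduction

### 1.1 Background and Motivation

The MCR² principle [20] asks a representation to separate different classes while preserving the variation within each class. Unrolling gradient ascent on this objective, starting from the data, gives the ReduNet architecture [5]. Wang et al. [18] proved that each critical point of the regularized objective is a local maximizer or a strict saddle, and that the classes are orthogonal at every local maximizer.

These results explain why the classes separate, but leave open what is preserved. The dimensions can be divided among the classes in any way at a local maximizer, and they can encode any functions of the samples. Even the zero representation is a local maximizer. Global optimality does not settle the matter, because the objective does not involve the input. Moreover, under class imbalance the global maximizers can send the largest classes to zero, whereas the experiments in [18] found fairly even allocations.

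Two basic properties of the learned representation are therefore decided by the dynamics: *which components of each class survive, and how many dimensions does each class receive?*

### 1.2 Our Contributions

We answer both questions for $K$ randomly oriented classes in $\mathbb R^d$ whose signal dimensions add up to more than $d$. The number $K$ can be a large constant independent of $d$, or as large as a multiple of $d$. The data may contain full-rank noise with as much energy as the signal.

**Solving the dynamics.** After a short transient, the features are a whitened copy of the data in which each class spectrum has been soft-thresholded. The thresholds are determined by one scalar function of time (Theorem 1).

**Characterizing the limit.** Components that fall below the threshold are lost permanently, and almost all $d$ dimensions remain in use (Theorem 2). This gives an exact asymptotic law for the retained components and the class ranks (Theorem 3).

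**Consequences for representation learning.** With balanced classes, the flow is an asymptotically optimal class-wise linear encoder, although MCR² has no reconstruction term (Corollary 1). With many imbalanced classes, random initialization does not prevent the collapse of majority classes (Corollary 2).

### 1.3 Related Work

**Optimization theory of MCR².** Global optima were studied in [5, 20] and the global landscape in [18]. Wang, Chen, Liu and Jiang [19] recently proved a local error bound and eventual linear convergence to some local maximizer. These works do not identify that maximizer.

**Implicit bias and water-filling.** The effect of initialization on learned rank is studied for a different loss in [9]. A spectral truncation law for the equilibria of label-driven kernel flows appears in [13]. There the truncated spectrum is that of the task, while here it enters only through the initial condition. Reverse water-filling is the classical solution of the Gaussian rate-distortion problem [6], which also underlies the coding rate [15]. Corollary 2 goes in the opposite direction to minority collapse under cross-entropy [8].

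**Techniques.** Random subspace models are standard in subspace clustering [17]. Our scalar system resembles the Carr–Penrose model of Ostwald ripening [4]. Lemma 2 uses the leave-one-out method of random matrix theory [2]. Lemma 5 is a version of the known logarithmic continuity of matrix functions [1, 10], which we combine with the idea of Osgood's uniqueness criterion.

**Notation.** We write $\|\cdot\|$ for the spectral norm, and $O(\cdot)$ for matrices refers to this norm. The set $\mathcal O^{d\times n}$ consists of the matrices with orthonormal columns. Positive constants $c,C,K_0$ depend only on the parameters $M,\lambda,\delta$ introduced below and may change from line to line. In all proofs, $K\ge K_0$.

## 2 Problem Setup

### 2.1 The Regularized MCR² Problem and Its Gradient Flow

Let $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$, where class $k$ has $m_k$ samples. Put $p_k=m_k/m$ and $\alpha=d/(m\epsilon^2)$, where $\epsilon$ is the coding precision. The objective of [18] is

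$$
F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_{k=1}^K\frac{p_k}2\log\det\Big(I+\frac{\alpha}{p_k}Z_kZ_k^T\Big)-\frac\lambda2\|Z\|_F^2. \tag{1}
$$

By passing to the variables $\sqrt\alpha Z$, $\lambda/\alpha$ and $\alpha t$, we may take $\alpha=1$. Fix $\lambda\in(0,1)$ and define

$$
s=\lambda^{-1}-1,\quad S=ZZ^T,\quad E=(I+S)^{-1},\quad G_k=Z_k^TZ_k,\quad \Psi_k=(I+G_k/p_k)^{-1}.
$$

The gradient flow started at the data $X$ is

$$
\dot Z_k=(E-\lambda I)Z_k-Z_k\Psi_k,\qquad Z(0)=X. \tag{2}
$$

Since $F$ is analytic and tends to $-\infty$ at infinity, the flow converges to a critical point $Z^\infty$ [14]. Let $P_k$ be the orthogonal projector onto the row space of $Z_k^\infty$, and let $r_k$ be its rank.

**Fact 1** ([18, Theorems 1 and 2]). *Suppose $\lambda<(1-\sqrt{p_k})/(1+\sqrt{p_k})$ for all $k$. Every critical point is a strict saddle or a local maximizer. The local maximizers are the matrices for which $Z^TZ$ is block diagonal and its $k$-th block is an explicit positive constant times an orthogonal projector. Global maximizers use $\min\{m,d\}$ dimensions and give them to the smallest classes first.*

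If $X$ has a density, Fact 1 and saddle avoidance [12] show that $Z^\infty$ is almost surely a local maximizer. It is then determined by $P_1,\dots,P_K$ up to an orthogonal transformation of $\mathbb R^d$. Our task is to find these projectors. The proofs do not use Fact 1.

### 2.2 The Data Model

**Assumption 1.** Fix $M\ge2$ and put $q_k=Kp_k$. The data have the form

$$
X_k=U_kD_k^{1/2}V_k^T+\Xi_k,\qquad D_k=\operatorname{diag}(x_{k1},\dots,x_{kn_k}), \tag{3}
$$

with the following properties.

1. The matrices $U_k\in\mathcal O^{d\times n_k}$ are independent and uniformly distributed.
2. The numbers $x_{kj}$ and $q_k$ are deterministic and lie in $[1/M,M]$.
3. We have $1\le n_k\le Md/K$ and $\sum_kn_k\ge(1+1/M)d$.
4. The matrices $V_k=[v_{k1},\dots,v_{kn_k}]\in\mathcal O^{m_k\times n_k}$ and $\Xi_k$ satisfy $\Xi_kV_k=0$ and $\|\Xi_k\|^2\le M/K$. They are otherwise arbitrary and may depend on $U_1,\dots,U_K$.

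The vector $v_{kj}$ lists the normalized scores of the samples of class $k$ along its $j$-th signal component. The scaling is the usual one for MCR²: after our change of variables, unit-norm samples give $\|X_k\|_F^2=p_kd/\epsilon^2$, which has order $d/K$. The noise energy $\|\Xi_k\|_F^2$ may have the same order. There is no upper bound on the sample sizes.

### 2.3 The Water-Filling System

Call a measure $\mu$ on $[1/M,M]^2$ *admissible* if its total mass lies in $[1+1/M,M]$. The measure $\mu_X$ that puts mass $1/d$ at each pair $(x_{kj},q_k)$ is admissible. Given $\mu$, consider the following equations for a positive continuous function $h(\tau)$:

$$
\beta(q,\tau)=q\int_0^\tau e^{qu}h(u)\,du,\qquad
a(x,q,\tau)=e^{-q\tau}\big(x-\beta(q,\tau)\big)_+,\qquad
\int\frac{a}{a+h}\,d\mu=1. \tag{4}
$$

We call $\beta(q,\tau)$ the *water level* for classes of relative size $q$. While $a$ is positive, it satisfies $\partial_\tau a=-q(a+h)$.

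**Lemma 1.** *Let $\mu$ be admissible.*

*(i) System (4) has a unique solution on a maximal interval $[0,\tau_*)$. It satisfies $M^{-2}\le h(0)\le M^2$ and $h(\tau+u)\le e^{-u/M}h(\tau)$. It is $2M^4$-Lipschitz and tends to zero as $\tau\uparrow\tau_*$.*

*(ii) The final level $\beta^*(q)=\lim_{\tau\uparrow\tau_*}\beta(q,\tau)\in(0,\infty]$ satisfies*

$$
\mu\{x>\beta^*(q)\}\le1\le\mu\{x\ge\beta^*(q)\}. \tag{5}
$$

*(iii) For $0<\delta<M^{-2}$, define $\tau_\delta$ by $h(\tau_\delta)=\delta$, and put $\beta_\delta(q)=\beta(q,\tau_\delta)$. If admissible measures converge weakly, their levels $\beta_\delta$ converge uniformly to the level of the limit measure.*

The proof is in Appendix A.2. By part (i), both $\tau_\delta$ and $\tau_{\delta/2}-\tau_\delta$ lie in $[c,C]$.

## 3 Main Results

### 3.1 Characterization of the Trajectory

Solve (4) for $\mu=\mu_X$ and put $a_{kj}(\tau)=a(x_{kj},q_k,\tau)$. The soft-thresholded data are

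$$
\bar X=[\bar X_1,\dots,\bar X_K],\qquad \bar X_k=U_k\bar A_k^{1/2}V_k^T,\qquad \bar A_k=\operatorname{diag}(a_{k1},\dots,a_{kn_k}).
$$

The two time variables are related by $\tau=2t/(sK)$. Write $t_0=\log^2K$ and $t_\delta=sK\tau_\delta/2$.

**Theorem 1 (Solution of the flow).** *Suppose that Assumption 1 holds, $0<\delta<M^{-2}$ and $K\ge K_0$. With probability at least $1-e^{-c\sqrt d}$, for all $t\in[t_0,t_\delta]$,*

$$
\big\|Z^TZ-s\,\bar X^T(\bar X\bar X^T)^{-1}\bar X\big\|\le K^{-c}, \tag{6}
$$

$$
\max_k\Big\|Z_k^TZ_k-s\sum_j\frac{a_{kj}}{a_{kj}+h}\,v_{kj}v_{kj}^T\Big\|\le K^{-c}. \tag{7}
$$

Thus the noise is removed by time $\log^2K$. Over a time of order $K$, the signal components then compete for the available dimensions. Component $(k,j)$ occupies a fraction $a_{kj}/(a_{kj}+h)$ of a dimension, and the last equation in (4) says that these fractions add up to $d$.

### 3.2 Characterization of the Learned Representation

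Theorem 1 stops at a finite time. The next theorem concerns the actual limit. Let $J_k=\{j:x_{kj}>\beta_\delta(q_k)\}$, and let $Q_k$ be the projector onto $\operatorname{span}\{v_{kj}:j\in J_k\}$.

**Theorem 2 (The limit of the flow).** *In the setting of Theorem 1, with probability at least $1-e^{-c\sqrt d}$,*

$$
\max_k\|P_k(I-Q_k)\|\le K^{-c},\qquad
\operatorname{rank}Z^\infty\ge\Big(1-\frac{C\log K}{K}\Big)d. \tag{8}
$$

*Moreover, $r_k\le|J_k|$ for every $k$, and*

$$
\sum_k\|P_k-Q_k\|_F^2\le\sum_k|J_k|-d+K^{-c}d. \tag{9}
$$

Letting $\delta$ tend to zero gives an exact law. Define the *retention measure* $\nu_X$ by putting mass $\|P_kv_{kj}\|^2/d$ at $(x_{kj},q_k)$. A component has mass $1/d$ if it can be read off linearly from the final features, and mass zero if it is orthogonal to them. By (8), $\sum_j\|P_kv_{kj}\|^2=(1-o(1))r_k$, so the $q$-marginal of $\nu_X$ records the allocation of dimensions.

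**Theorem 3 (Allocation law).** *Consider a sequence of instances of Assumption 1 with $M,\lambda$ fixed, $K\to\infty$, and $\mu_X\to\mu$ weakly. Let $\beta^*$ be the final level for $\mu$, and suppose that $\mu\{x=\beta^*(q)\}=0$. Then*

$$
\nu_X\ \longrightarrow\ \mathbf 1\{x>\beta^*(q)\}\,\mu\qquad\text{weakly in probability.}
$$

The condition on ties holds, for example, whenever the conditional law of $x$ given $q$ has no atoms.

**Balanced classes.** Here all classes share one level. Let $P_k^{\rm PCA}$ project onto the span of those $v_{kj}$ for which $x_{kj}$ is among the $d$ largest values over all classes, with ties broken arbitrarily. Define the reconstruction error

$$
\mathcal D(Z)=\sum_k\min_{H\in\mathbb R^{d\times d}}\|X_k-HZ_k\|_F^2.
$$

**Corollary 1 (Optimal reconstruction).** *In the setting of Theorem 3, suppose that all $q_k=1$ and $\mu$ has no atoms. Then, in probability,*

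$$
\sum_k\|P_k-P_k^{\rm PCA}\|_F^2=o(d),\qquad
\mathcal D(Z^\infty)=\min_{Z:\ \sum_k\operatorname{rank}Z_k\le d}\mathcal D(Z)+o(d).
$$

The minimum includes every local maximizer of (1). Each class therefore keeps its leading principal components, and classes with more strong components receive more dimensions. Our proofs of Theorems 1–3 do not use the relation $p_k=m_k/m$. Hence Corollary 1 also holds for arbitrary class sizes if (1) is used with the weights $p_k=1/K$.

**Imbalanced classes.** The variance of class $k$ along its $j$-th component is proportional to $x_{kj}/q_k$. By (4), $\beta^*(q)/q$ is strictly increasing wherever it is finite. A larger class thus needs a larger variance to keep a component.

**Corollary 2 (Majority collapse).** *Let $X$ have independent $N(0,x_0/d)$ entries, with $x_0>0$ fixed. Let $K\to\infty$ while $m/d$ and all $q_k$ stay bounded above and away from zero. Fix $\eta>0$, and let $m^\circ$ be a class size such that the classes with $m_k\le m^\circ$ contain at least $(1+\eta)d$ samples in total. With probability tending to one,*

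$$
Z_k^\infty=0\qquad\text{for every class with }m_k\ge(1+\eta)m^\circ.
$$

The even allocations observed in [18] therefore do not persist in this regime. Those synthetic experiments have $K\le8$, which is outside the range of our theorems, but the trend is already visible. In Experiment 2 of [18], the class with 20 samples receives 17 dimensions, while the classes with 50 samples receive 8 and 9.

## 4 Proofs of Main Results

This section derives Theorems 1 and 2 from a sequence of intermediate results. Those of Section 4.1 are proved in Appendix B. Theorem 3 and the corollaries are proved in Appendix C.

### 4.1 Analysis of the Trajectory

We first remove the motion shared by all classes. Define an invertible matrix $g$ by $\dot g=(E-\lambda I)g$ and $g(0)=I$. Put $Y_k=g^{-1}Z_k$, $B_k=Y_kY_k^T$ and $T=\sum_kB_k$. Then

$$
\dot Y_k=-Y_k\Psi_k,\qquad \dot B_k=-2Y_k\Psi_kY_k^T,\qquad S=gTg^T. \tag{10}
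$$

Let $\gamma_-$ and $\gamma_+$ be the smallest and largest eigenvalues of $g^Tg$. Since $G_k=Y_k^Tg^TgY_k$,

$$
B_k(I+\gamma_+B_k/p_k)^{-1}\preceq-\tfrac12\dot B_k\preceq B_k(I+\gamma_-B_k/p_k)^{-1}. \tag{11}
$$

In particular, $B_k$ and $T$ decrease in the positive semidefinite order. With $R=-\frac12g\dot Tg^T\succeq0$, we have $\dot S=2(E-\lambda I)S-2R$. By (F1) in Appendix A.1, each eigenvalue $\sigma$ of $S$ satisfies, for almost every $t$ and a corresponding unit eigenvector $v$,

$$
\dot\sigma=\frac{2\lambda\sigma(s-\sigma)}{1+\sigma}-2v^TRv. \tag{12}
$$

Consequently, at all times,

$$
\|S\|\le\max\{s,\|X\|^2\},\quad \|T\|\le\|X\|^2,\quad
\gamma_-\ge\frac{\lambda_{\min}(S)}{\|T\|},\quad
\gamma_+\le\frac{\|S\|}{\lambda_{\min}(T)}. \tag{13}
$$

Randomness enters only through the next lemma. Write $U=[U_1,\dots,U_K]$ and $\bar T=\bar X\bar X^T=\sum_kU_k\bar A_kU_k^T$.

**Lemma 2.** *With probability at least $1-e^{-c\sqrt d}$, for all $\tau\le\tau_\delta$ and all $k$,*

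$$
\|U\|\le C,\qquad \bar T\succeq cI,\qquad
U_k^T\bar T^{-1}U_k=(\bar A_k+hI)^{-1}+O(K^{-1/4}). \tag{14}
$$

From now on we assume (14). It implies $\|X\|\le C$, since $XX^T=\bar T(0)+\sum_k\Xi_k\Xi_k^T$.

**Proposition 1 (Whitening and denoising).** *For $t\le t_0$ we have $\|g^{\pm1}\|\le C$. At time $t_0$,*

$$
S=sI+O(1/K),\qquad B_k=U_kD_kU_k^T+O(K^{-3/4}).
$$

*The leading $n_k$-dimensional eigenspace of $B_k(t_0)$ has an orthonormal basis $\tilde U_k=U_k+O(K^{-3/4})$. The remaining eigenvalues of $B_k(t_0)$ are at most $K^{-20}$.*

Keep $\tilde U=[\tilde U_1,\dots,\tilde U_K]$ fixed after time $t_0$, and define

$$
L_k=\tilde U_k^TY_k,\qquad A_k=L_kL_k^T,\qquad \Gamma_k=\tilde U_k^Tg^Tg\,\tilde U_k.
$$

Proposition 1 and the monotonicity of $B_k$ give, for all $t\ge t_0$,

$$
\tilde U=U+O(K^{-1/4}),\qquad Y_k=\tilde U_kL_k+O(K^{-10}). \tag{15}
$$

**Proposition 2 (Soft-thresholding).** *On $[t_0,t_\delta]$ we have $\|g^{\pm1}\|\le C$ and $S=sI+O(1/K)$. Each of the matrices*

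$$
A_k-\bar A_k,\qquad g^Tg-s\bar T^{-1},\qquad \Gamma_k-s(\bar A_k+hI)^{-1}
$$

*is $O(K^{-c})$.*

This is the main step. Eigenvalues of $A_k$ keep approaching zero, where the limiting vector field is discontinuous, so a direct Gronwall estimate fails.

The matrices $A_k$ do not determine the row spaces. To follow those, we use a bound on how much the compression term can act on any one vector.

**Lemma 3 (Dissipation).** *For every trajectory of (2) and every unit vector $b\in\mathbb R^{m_k}$,*

$$
\int_0^t\|Z_k\Psi_kb\|^2\le\frac{p_k}2\log\Big(1+\frac{\|X_k\|^2}{p_k}\Big)+p_k\int_0^t\|E-\lambda I\|.
$$

We always have $\|E-\lambda I\|\le1$, and Proposition 2 gives $\|E-\lambda I\|\le C/K$ on $[t_0,t_\delta]$. Therefore

$$
\int_0^{t_\delta}\|Z_k\Psi_kb\|^2\le\frac{C\log^2K}{K}. \tag{16}
$$

**Proposition 3 (Row spaces).** *On $[t_0,t_\delta]$ we have $Y=\bar X+O(K^{-c})$, where $Y=[Y_1,\dots,Y_K]$.*

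*Proof of Theorem 1.* Since $Z^TZ=Y^Tg^TgY$, Propositions 2 and 3 give (6). Taking diagonal blocks and using (14) gives (7). ∎

### 4.2 Analysis of the Limit

The following inequality connects finite and infinite time. It needs no assumption on the data or on $K$.

**Lemma 4 (Irreversibility).** *For every trajectory of (2), every $t\ge0$ and every $b\in\mathbb R^{m_k}$,*

$$
\|P_kb\|\le\frac{\|Z_k(t)b\|}{2\lambda\sqrt{p_k}}.
$$

*Proof.* Starting from $y(t)=b$, solve $\dot y=(\Psi_k-I)y$. By (2), the vector $z=Z_ky$ satisfies $\dot z=(E-I-\lambda I)z$. As $E\preceq I$, we get $\|z(t+u)\|\le e^{-\lambda u}\|z(t)\|$. Also,

$$
\|\dot y\|=\|(p_kI+G_k)^{-1}Z_k^Tz\|\le\frac{\|z\|}{2\sqrt{p_k}}.
$$

Thus $y$ converges to a vector in $\ker Z_k^\infty$ at distance at most $\|Z_k(t)b\|/(2\lambda\sqrt{p_k})$ from $b$. ∎

The error $K^{-c}$ in Theorem 1 is too large to insert directly into Lemma 4. The dissipation bound closes this gap.

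*Proof of Theorem 2.* Apply Section 4.1 with $\delta/2$ in place of $\delta$. Fix $k$, write $p=p_k$, and take a unit vector $b$ with $Q_kb=0$. For $\tau\ge\tau_\delta$ we have $a_{kj}=0$ whenever $j\notin J_k$. Hence (7) gives

$$
b^TG_kb\le\theta:=K^{-c}\qquad\text{on }[t_\delta,t_{\delta/2}],
$$

where we may take $c\le1$. This interval has length at least $cK$. By (16), it contains a time $t$ at which

$$
b^TG_k(pI+G_k)^{-2}b=p^{-2}\|Z_k\Psi_kb\|^2\le C\log^2K.
$$

At that time, split $b=b_1+b_2+b_3$ along the spectral subspaces of $G_k$ for the intervals $[0,p^{3/2}]$, $(p^{3/2},\sqrt\theta]$ and $(\sqrt\theta,\infty)$.

- Lemma 4 gives $\|P_kb_1\|\le p^{1/4}/(2\lambda)$.
- On the middle interval, $x/(p+x)^2\ge\frac14\min\{p^{-1/2},\theta^{-1/2}\}$. Thus $\|b_2\|^2\le C(\sqrt p+\sqrt\theta)\log^2K$.
- The bound $b^TG_kb\le\theta$ gives $\|b_3\|^2\le\sqrt\theta$.

After decreasing $c$, these estimates prove the first part of (8). That bound makes $Q_k$ injective on the range of $P_k$, so $r_k\le|J_k|$.

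For the rank bound, put $\varphi(\sigma)=\frac12(\log(1+\sigma)-\lambda\sigma)$. This function vanishes at zero and has maximum $\varphi(s)>0$. Dropping the class terms in (1) gives $F(Z^\infty)\le\varphi(s)\operatorname{rank}Z^\infty$. At time $t_0$, all eigenvalues of $Z_kZ_k^T=gB_kg^T$ are bounded, and at most $n_k$ of them exceed $CK^{-20}$. Together with $S(t_0)=sI+O(1/K)$, this yields

$$
F(Z(t_0))\ge d\varphi(s)-\frac{Cd}K-\sum_k\frac{p_kn_k}2\log\Big(1+\frac C{p_k}\Big)\ge d\varphi(s)-\frac{Cd\log K}K.
$$

Since $F$ increases along the flow, the second part of (8) follows.

Finally, $\operatorname{tr}(P_kQ_k)\ge(1-K^{-2c})r_k$, so $\|P_k-Q_k\|_F^2\le|J_k|-(1-2K^{-2c})r_k$. Summing over $k$ and using $\sum_kr_k\ge\operatorname{rank}Z^\infty$ proves (9). ∎

## 5 Conclusion

For many randomly oriented classes, the MCR² flow selects its solution by a water-filling rule. This gives a precise sense in which it preserves within-class structure, and it shows that the standard class weights favor small classes in the dynamics as well as at the global optimum.

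The analysis concerns the continuous-time flow of the regularized objective, and the constants $K_0$ and $c$ are far from practical. It does not identify the last $o(d)$ dimensions or resolve ties at the water level, such as those produced by a balanced Gaussian initialization with $m=O(d)$. Extensions to a small number of classes, finite step sizes and features normalized to the sphere remain open.

# Supplementary Material

## A Preliminaries

### A.1 Auxiliary Results

We use four standard facts.

**(F1)** The ordered eigenvalues of a $C^1$ path $H(t)$ of symmetric matrices are locally Lipschitz. At almost every time, the derivative of each equals $v^T\dot Hv$ for a corresponding unit eigenvector $v$ [11].

**(F2)** For $l\ge n$, all singular values of an $l\times n$ standard Gaussian matrix lie within $\sqrt n+y$ of $\sqrt l$, with probability at least $1-2e^{-y^2/2}$ [7].

**(F3)** If $w\in\mathbb R^d$ is standard Gaussian, $H$ is fixed with $\|H\|\le1$, and $0<u\le1$, then $|w^THw-\operatorname{tr}H|\le ud$ with probability at least $1-2e^{-cu^2d}$ [16].

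**(F4)** Let $H\succeq0$ have rank $n$ and nonzero eigenvalues at least $1/M$. Let $\tilde H$ be symmetric with $\|\tilde H-H\|\le1/(4M)$. Every orthonormal basis of the range of $H$ is within $C\|\tilde H-H\|$, in spectral norm, of an orthonormal basis of the leading $n$-dimensional eigenspace of $\tilde H$. This follows from the Davis–Kahan theorem [3].

We also need a smooth approximation of the positive part.

**Lemma 5.** *Fix $C_0\ge1$. For $0<\kappa\le1/2$ there is a smooth function $\chi_\kappa$ that vanishes on $(-\infty,\kappa]$ and satisfies $|\chi_\kappa(y)-y_+|\le2\kappa$ for $y\le C_0$. With $C$ depending only on $C_0$, we have $|\chi_\kappa'|\le C$ and*

$$
\|\chi_\kappa(H)-\chi_\kappa(\tilde H)\|\le C\log(1/\kappa)\,\|H-\tilde H\|
$$

*for all symmetric matrices $H,\tilde H$.*

*Proof.* Rescale a fixed smooth nonnegative bump so that it has mass one and is supported in $[\kappa,2\kappa]$. Integrate it twice from $-\infty$. Then multiply by a fixed smooth cutoff that equals one on $(-\infty,C_0]$ and zero on $[C_0+1,\infty)$.

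The resulting function has the stated scalar properties. It also satisfies $\|\chi_\kappa\|_{L^1}+\|\chi_\kappa''\|_{L^1}\le C$ and $\|\chi_\kappa'''\|_{L^1}\le C/\kappa$. Hence

$$
|\hat\chi_\kappa(\xi)|\le C\min\{1,\ \xi^{-2},\ \kappa^{-1}|\xi|^{-3}\},\qquad
\int|\xi\hat\chi_\kappa(\xi)|\,d\xi\le C\log(1/\kappa).
$$

The matrix bound follows from Fourier inversion and $\|e^{i\xi H}-e^{i\xi\tilde H}\|\le|\xi|\,\|H-\tilde H\|$. ∎

### A.2 Proof of Lemma 1

(i) Let $a\ge0$ be continuous with $\mu\{a>0\}>1$. The equation $\int a/(a+h)\,d\mu=1$ has a unique positive root $h$. This root is nondecreasing and homogeneous of degree one in $a$. It is locally Lipschitz in $a$ for the supremum norm, because the derivative of the integral with respect to $h$ is strictly negative.

Thus (4) is a locally Lipschitz differential equation $\partial_\tau\beta=qe^{q\tau}h$ on the open subset of $C([1/M,M])$ where $\mu\{x>\beta(q)\}>1$. It has a unique maximal solution.

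At $\tau=0$, the last equation in (4) gives

$$
\frac{1+1/M}{1+Mh(0)}\le1\le\frac{M^2}{h(0)},
$$

which proves the bounds on $h(0)$. Since $a(\tau+u)\le e^{-u/M}a(\tau)$ pointwise, the same inequality holds for $h$. Differentiating (4) gives, almost everywhere,

$$
h'\int\frac a{(a+h)^2}\,d\mu=-\int_{\{a>0\}}\frac{qh}{a+h}\,d\mu.
$$

The integral on the left is at least $1/(2M^2)$, and the one on the right is at most $M^2$. Hence $|h'|\le2M^4$.

If $\tau_*=\infty$, then $h\to0$ by exponential decay. If $\tau_*<\infty$, then $\beta$ has a uniform limit at $\tau_*$. A positive limit of $h$ would force $\mu\{a>0\}>1$ at $\tau_*$, contradicting maximality.

(ii) The sets $\{x>\beta(q,\tau)\}$ have mass greater than one and decrease to $\{x\ge\beta^*(q)\}$. This proves the second inequality in (5).

For the first, take $q_0$ with $\beta^*(q_0)<\infty$. There are times $\tau_i\uparrow\tau_*$ with $e^{q_0\tau_i}h(\tau_i)\to0$. This follows from $h\to0$ if $\tau_*$ is finite, and from the integrability of $e^{q_0\tau}h(\tau)$ otherwise. Along these times, $a/h\to\infty$ on the set $\{x>\beta^*(q),\ q\le q_0\}$. By Fatou's lemma and (4), this set has mass at most one. Now let $q_0$ exhaust the interval on which the nondecreasing function $\beta^*$ is finite.

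(iii) Let $\mu_i\to\mu$, and extend each solution by zero after its terminal time. The functions $h_i$ are uniformly bounded, uniformly Lipschitz and nonincreasing. Any locally uniform subsequential limit is positive at zero. It solves (4) for $\mu$ as long as it remains positive, since the continuous integrands converge uniformly. By uniqueness it equals $h$. Since $h$ is strictly decreasing while positive, the times $\tau_\delta$ converge. The formula for $\beta$ then gives the claim. ∎

## B Proofs in Section 4.1

### B.1 Proof of Lemma 2

Put $u=K^{-1/4}$. Realize $U_k$ as $W_k(W_k^TW_k)^{-1/2}$, where $W=[W_1,\dots,W_K]$ has independent $N(0,1/d)$ entries. Each probabilistic estimate below fails with probability at most $2e^{-cd/\sqrt K}$.

By (F2), $\|W\|\le C$ and $W_k^TW_k=I+O(u)$. Thus $U=W+O(u)$. Since $\bar A_k$ and $h$ are $C$-Lipschitz and $h\ge\delta$, it suffices to prove (14) with $W$ in place of $U$, at the points of a grid in $[0,\tau_\delta]$ of mesh $1/K$.

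Fix a grid point. Put $H=\sum_lW_l\bar A_lW_l^T$ and $H_k=H-W_k\bar A_kW_k^T$. If $n'$ of the numbers $a_{lj}$ are at least $c'$, then (4) gives

$$
d\le\frac{Mc'}\delta\,d+\frac M{M+\delta}\,n'.
$$

For a sufficiently small constant $c'$, this implies $n'\ge(1+\delta/(2M))d$. At least $(1+\delta/(4M))d$ of these entries lie outside any given class. Applying (F2) to the corresponding columns gives $H\succeq H_k\succeq cI$.

The matrix $H_k$ is independent of $W_k$. Apply (F3) on a $1/4$-net of the unit sphere of $\mathbb R^{n_k}$ with at most $9^{n_k}$ points. Since $n_k\le Md/K$ is small compared with $u^2d$, we obtain

$$
W_k^TH_k^{-1}W_k=\frac{\operatorname{tr}H_k^{-1}}d\,I+O(u).
$$

The difference $H_k^{-1}-H^{-1}$ has bounded norm and rank at most $n_k$. With $\hat h=d/\operatorname{tr}H^{-1}\in[c,C]$, the right side is therefore $\hat h^{-1}I+O(u)$. The Woodbury identity gives

$$
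W_k^TH^{-1}W_k=\big(\bar A_k+(W_k^TH_k^{-1}W_k)^{-1}\big)^{-1}=(\bar A_k+\hat hI)^{-1}+O(u).
$$

Multiply by $\bar A_k$, take traces, and sum over $k$. The left side sums to $d$, so $\int a/(a+\hat h)\,d\mu_X=1+O(u)$. Subtracting (4) yields

$$
|h-\hat h|\int\frac a{(a+h)(a+\hat h)}\,d\mu_X\le Cu.
$$

The integral is at least $1/(M+\hat h)$. Hence $\hat h=h+O(u)$, as required.

We used at most $CK^2$ events. Assumption 1 gives $K\le Md$, so their total failure probability is at most $e^{-c\sqrt d}$. ∎

### B.2 Proof of Proposition 1

Let $t_1\le t_0$ be the largest time up to which $\gamma_-\ge K^{-1/10}$, and work on $[0,t_1]$. We have $B_k(0)=U_kD_kU_k^T+\Xi_k\Xi_k^T$, and (11) gives $\|\dot B_k\|\le2p_k/\gamma_-$. Therefore

$$
\|B_k-U_kD_kU_k^T\|\le M/K+2MK^{-9/10}t_0\le K^{-3/4}.
$$

By (F4), at each time the leading eigenspace of $B_k$ has an orthonormal basis $\tilde U_k=U_k+O(K^{-3/4})$. Concatenating $K$ blocks gives $\tilde U=U+O(K^{-1/4})$. Since $UU^T\succeq\bar T(0)/M\succeq cI$,

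$$
T\succeq\frac1{2M}\tilde U\tilde U^T\succeq cI.
$$

Thus $\gamma_+\le C$ by (13).

Let $w_k$ be the $(n_k+1)$-th largest eigenvalue of $B_k$. It is nonincreasing and initially at most $M/K$. By (F1) and (11),

$$
\dot w_k\le-\frac{2w_k}{1+\gamma_+w_k/p_k}\le-cw_k,\qquad\text{so}\qquad w_k\le\frac MKe^{-ct}.
$$

The upper bound in (11) gives $-\frac12\dot B_k\preceq(p_k/\gamma_-)\tilde U_k\tilde U_k^T+w_kI$. Summing over $k$ and using $T\succeq cI$, we obtain

$$
-\tfrac12\dot T\preceq\omega T,\qquad R\preceq\omega S,\qquad\text{where }\ \omega=C\Big(\frac1{K\gamma_-}+e^{-ct}\Big).
$$

We have $\int_0^{t_1}\omega\le C$ and $S(0)=T(0)\succeq cI$. By (12), each eigenvalue of $S$ satisfies

$$
\sigma(t)\ge\min\{\sigma(0),s\}\exp\Big(-2\int_0^t\omega\Big)\ge c.
$$

Now (13) gives $\gamma_-\ge c$. This improves the bound defining $t_1$, so $t_1=t_0$.

On $[t_0/2,t_0]$ we have $\omega\le C/K$. Hence (12) gives

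$$
\frac d{dt}|\sigma-s|\le-c|\sigma-s|+C/K. \tag{17}
$$

Since $t_0=\log^2K$, we conclude that $S(t_0)=sI+O(1/K)$ and $w_k(t_0)\le K^{-20}$. ∎

### B.3 Proof of Proposition 2

Define

$$
\Delta(\tau)=\max_k\|A_k-\bar A_k\|,\qquad \rho(\tau)=\Delta(\tau)+K^{-1/4}.
$$

At time $t_0$, both $A_k$ and $\bar A_k$ equal $D_k+O(K^{-3/4})$, so $\Delta\le K^{-1/4}$. Let $t_1\le t_\delta$ be the largest time such that $\Delta\le c_1$ and $\|S-sI\|\le s/2$ on $[t_0,t_1]$. Here $c_1$ is a sufficiently small constant. We work on this interval.

**Step 1: Reduce to an equation for each class.** By (14) and (15), $T=\bar T+O(\rho)$. For small $c_1$ this gives $T\succeq cI$, and then (13) gives $\|g^{\pm1}\|\le C$.

The function $x\mapsto x/(1+\gamma_-x/p_k)$ is operator monotone, and $B_k(t)\preceq B_k(t_0)$. Thus (11) implies

$$
-\tfrac12\dot B_k\preceq Cp_k\tilde U_k\tilde U_k^T+K^{-20}I.
$$

Summing gives $\|R\|\le C/K$. Hence (17) continues to hold, and $S=sI+O(1/K)$. The identity $g^TS^{-1}g=T^{-1}$ and (14) now give

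$$
g^Tg=s\bar T^{-1}+O(\rho),\qquad \Gamma_k=s(\bar A_k+hI)^{-1}+O(\rho). \tag{18}
$$

Fix $k$, drop it from the notation, and write $\beta(\tau)=\beta(q,\tau)$. Put $\Gamma^\circ=s(A+hI)^{-1}$. Then $\Gamma^\circ\succeq cI$ and $\Gamma=\Gamma^\circ+O(\rho)$. Also, (15) gives $G=L^T\Gamma L+O(K^{-10})$. Comparing $I+G/p$ with $I+L^T\Gamma^\circ L/p$ and inverting, we get

$$
(1-C\rho)\Psi^\circ\preceq\Psi\preceq(1+C\rho)\Psi^\circ,\qquad \Psi^\circ=(I+L^T\Gamma^\circ L/p)^{-1}.
$$

A direct calculation gives

$$
L\Psi^\circ L^T=(I+A\Gamma^\circ/p)^{-1}A=\frac ps(A+hI)\zeta(A),\qquad \zeta(a)=\frac{sa}{sa+p(a+h)}\in[0,1].
$$

Since $\dot A=-2L\Psi L^T$ and $\tau=2t/(sK)$,

$$
\frac{dA}{d\tau}=-q(A+hI)\zeta(A)+O(\rho).
$$

The matrix $N=e^{q\tau}A+\beta(\tau)I$ therefore satisfies

$$
\frac{dN}{d\tau}=qe^{q\tau}(A+hI)\big(I-\zeta(A)\big)+O(\rho). \tag{19}
$$

Its counterpart $\bar N=e^{q\tau}\bar A+\beta(\tau)I$ is diagonal, with entries $\max\{x_j,\beta(\tau)\}$.

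**Step 2: Remove the singular term.** Fix $\tau_1\le\tau_2$ in the interval under consideration. Let $K^{-1/4}\le\kappa\le1/2$, and suppose that $\Delta(\tau_1)\le\kappa$. Apply Lemma 5 with a constant $C_0$ that bounds $M$ and $\|e^{q\tau}A\|$, and set

$$
f(y)=\chi_\kappa\big(y-\beta(\tau_2)\big).
$$

For $\tau\in[\tau_1,\tau_2]$, the first term in (19) commutes with $N$. Its contribution to the derivative of $f(N)$ is thus

$$
qe^{q\tau}f'(N)(A+hI)\big(I-\zeta(A)\big).
$$

Because $\beta(\tau)\le\beta(\tau_2)$, the factor $f'(N)$ vanishes on every eigenvector of $A$ whose eigenvalue satisfies $e^{q\tau}a\le\kappa$. On the other eigenvectors, $1-\zeta(a)\le C/(K\kappa)\le C\kappa$. Lemma 5 bounds the contribution of the error term in (19). Hence

$$
\Big\|\frac d{d\tau}f(N)\Big\|\le C\kappa+C\log(1/\kappa)\,\rho.
$$

At the left endpoint, $f(\bar N(\tau_1))=f(D)$, since $f$ vanishes on $(-\infty,\beta(\tau_2)]$. Lemma 5 then gives $f(N(\tau_1))=f(D)+O(\kappa\log(1/\kappa))$. At the right endpoint,

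$$
f(N(\tau_2))=e^{q\tau_2}A(\tau_2)+O(\kappa),\qquad f(D)=e^{q\tau_2}\bar A(\tau_2)+O(\kappa).
$$

Integrating and taking the maximum over the classes, we obtain a constant $C_1$ such that

$$
\Delta(\tau_2)\le C_1\log(1/\kappa)\Big(\kappa+\int_{\tau_1}^{\tau_2}\Delta(\tau)\,d\tau\Big).
$$

**Step 3: Iterate.** This inequality holds for every $\tau_2\ge\tau_1$ in the interval. Gronwall's inequality gives

$$
\Delta(\tau_2)\le C_1\log(1/\kappa)\,\kappa^{1-C_1(\tau_2-\tau_1)}.
$$

The right side is at most $\sqrt\kappa$ when $\tau_2-\tau_1\le1/(4C_1)$ and $\kappa$ is small. Apply this on consecutive intervals, starting with $\kappa=K^{-1/4}$ and taking a square root at each step. At most $\lceil4C_1\tau_\delta\rceil\le C$ steps are needed, so all these values of $\kappa$ are small for $K\ge K_0$.

We conclude that $\Delta\le K^{-c}$ on $[t_0,t_1]$. Both bounds defining $t_1$ have now been strictly improved, so $t_1=t_\delta$. The remaining claims follow from (18). ∎

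### B.4 Proof of Lemma 3

Drop the index $k$. By (2),

$$
\dot G=2Z_k^T(E-\lambda I)Z_k-2G\Psi\preceq2\|E-\lambda I\|\,G-2G\Psi.
$$

The derivative of the matrix function $\ell(G)=p\log(I+G/p)$ is the map

$$
H\mapsto p\int_0^\infty\big(G+(p+y)I\big)^{-1}H\big(G+(p+y)I\big)^{-1}dy.
$$

It preserves the positive semidefinite order, and it equals $\Psi H$ when $H$ commutes with $G$. Since $G\Psi\preceq pI$,

$$
\frac d{dt}\ell(G)\preceq2p\|E-\lambda I\|\,I-2G\Psi^2.
$$

Integrate and evaluate on $b$, using $\ell(G)\succeq0$ and $b^TG\Psi^2b=\|Z_k\Psi b\|^2$. ∎

### B.5 Proof of Proposition 3

Fix $k$ and a unit vector $b\in\mathbb R^{m_k}$. Since $\dot Y_k=-g^{-1}Z_k\Psi_k$, (16) and the Cauchy–Schwarz inequality give

$$
\int_0^t\|\dot Y_kb\|\le C\sqrt{t/K}\,\log K\qquad(t\le t_\delta). \tag{20}
$$

Drop the index $k$ and put $\bar L=\bar A^{1/2}V^T$. By (20), $Y_k(t_0)=X_k+O(K^{-1/2}\log^2K)$. Together with (3) and Proposition 1, this gives

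$$
L(t_0)-\bar L(t_0)=O(K^{-1/2}\log^2K).
$$

Choose $\kappa=K^{-c}\ge K^{-1/8}$ so that the errors in Proposition 2 are $O(\kappa^2)$. We have $\dot L=-L\Psi$, $pL=(pL+LG)\Psi$, and $LG=A\Gamma L+O(K^{-10})$. Therefore

$$
(pI+A\Gamma)\dot L=-pL+O(K^{-10}),\qquad pI+A\Gamma=s\bar A(\bar A+hI)^{-1}+O(\kappa^2). \tag{21}
$$

Fix $t_2\in[t_0,t_\delta]$. Let $\Pi$ project onto the coordinates for which $a_j\ge\kappa$ at time $t_2$. These coordinates satisfy $a_j\ge\kappa$ at all earlier times. Let $\Lambda$ be the diagonal matrix with entries $(a_j+h)/(sa_j)$ on these coordinates and zero elsewhere. On $[t_0,t_2]$,

$$
0\preceq\Lambda\preceq(C/\kappa)I,\qquad \frac d{dt}\Pi\bar L=-p\Lambda\bar L,
$$

where the second relation follows from $\partial_\tau a_j=-q(a_j+h)$. Multiplying (21) by $\Lambda$, we find that $y=\Pi(L-\bar L)b$ satisfies

$$
\dot y=-p\Lambda y+O\big(\kappa\|\dot Lb\|+K^{-9}\big).
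$$

The first term cannot increase $\|y\|$. By (20),

$$
\|y(t_2)\|\le CK^{-1/2}\log^2K+C\kappa\log K.
$$

On the remaining coordinates, at time $t_2$,

$$
\|(I-\Pi)\bar L\|^2\le\kappa,\qquad \|(I-\Pi)L\|^2=\|(I-\Pi)A(I-\Pi)\|\le\kappa+C\kappa^2.
$$

As $b$, $k$ and $t_2$ were arbitrary, $\max_k\|L_k-\bar L_k\|\le K^{-c}$ on $[t_0,t_\delta]$, after decreasing $c$. Finally,

$$
Y=\tilde U\operatorname{BlkDiag}(L_1,\dots,L_K)+O(K^{-9}),\qquad \bar X=U\operatorname{BlkDiag}(\bar L_1,\dots,\bar L_K),
$$

so (15) completes the proof. ∎

## C Proofs in Section 3

In this appendix, $\beta_\delta^X$ denotes the level for $\mu_X$, while $\beta_\delta$ and $\beta^*$ refer to the limit measure $\mu$.

Fix a sequence of values $\delta\downarrow0$. For each of them, the probability in Theorem 2 tends to one, because $d\ge K/M$. By the Borel–Cantelli lemma, every subsequence of instances has a further subsequence along which, almost surely, the conclusion of Theorem 2 eventually holds for each such $\delta$. It suffices to argue along these realizations.

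### C.1 Proof of Theorem 3

We have $\nu_X\le\mu_X$, and the total mass of $\nu_X$ is at least $d^{-1}\sum_k\operatorname{tr}(P_kQ_k)\ge1-o(1)$. By (8),

$$
\nu_X\{x\le\beta^X_\delta(q)\}\le MK^{-2c}.
$$

Let $\nu$ be a weak subsequential limit. Then $\nu\le\mu$, and $\nu$ has mass at least one. By Lemma 1(iii), it vanishes on $\{x<\beta_\delta(q)\}$ for each $\delta$ in our sequence. It is therefore concentrated on $\{x\ge\beta^*(q)\}$.

By (5) and the assumption on ties, this set has $\mu$-mass exactly one and agrees with $\{x>\beta^*(q)\}$ up to a null set. Hence $\nu=\mathbf 1\{x>\beta^*(q)\}\,\mu$. ∎

### C.2 Proof of Corollary 1

Put $n_\delta=\sum_k|J_k|$. By (4), $n_\delta>d$. All classes have the same level, so the sets $J_k$ include the indices of the $d$ largest values $x_{kj}$. Thus $\sum_k\|Q_k-P_k^{\rm PCA}\|_F^2=n_\delta-d$, and (9) gives

$$
\sum_k\|P_k-P_k^{\rm PCA}\|_F^2\le4(n_\delta-d)+2K^{-c}d.
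$$

By Lemma 1(iii), $\limsup n_\delta/d\le\mu\{x\ge\beta_\delta(1)\}$. As $\delta\downarrow0$, the right side tends to $\mu\{x\ge\beta^*(1)\}=1$. This proves the first claim.

If $\Pi_k$ projects onto the row space of $Z_k$, then $\mathcal D(Z)=\|X\|_F^2-\sum_k\operatorname{tr}(\Pi_kX_k^TX_k)$. Since $X_k^TX_k=V_kD_kV_k^T+O(K^{-1/2})$,

$$
\mathcal D(Z)=\|X\|_F^2-\sum_k\operatorname{tr}(\Pi_kV_kD_kV_k^T)+o(d),
$$

uniformly over all $Z$ with $\sum_k\operatorname{rank}Z_k\le Md$. This includes $Z^\infty$. By Ky Fan's maximum principle [3], the projectors $P_k^{\rm PCA}$ maximize the last sum among those of total rank at most $d$. Replacing them by $P_k$ changes the sum by $o(d)$, by the first claim and the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Corollary 2

We have $m_k=O(d/K)$. By (F2), with probability tending to one, all eigenvalues of all the matrices $X_k^TX_k$ equal $x_0+O(K^{-1/4})$. Condition on these matrices. The polar factors of the $X_k$ remain independent and uniform, so Assumption 1 holds for a fixed $M$ with $n_k=m_k$ and $\Xi_k=0$.

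Put $q^\circ=Km^\circ/m$. Passing to a subsequence, we may assume that $q^\circ\to q_0$ and $\mu_X\to\mu$. The measure $\mu$ is concentrated on $\{x=x_0\}$ and satisfies $\mu\{q\le q_0\}\ge1+\eta$. Since $\beta^*$ is nondecreasing, (5) forces $\beta^*(q_0)\ge x_0$.

Choose $\delta$ such that $\beta_\delta(q_0)>x_0/(1+\eta/2)$. The function $\beta_\delta^X(q)/q$ is increasing. By Lemma 1(iii), for all large $K$, every class with $m_k\ge(1+\eta)m^\circ$ therefore satisfies

$$
\beta_\delta^X(q_k)\ge(1+\eta)\,\beta_\delta^X(q^\circ)>\max_jx_{kj}.
$$

For these classes $J_k$ is empty, and Theorem 2 gives $r_k=0$. ∎
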